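\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\bf Distributions on homogeneous cones whose Bartlett decomposition is preserved by addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random element of a homogeneous cone is said to have the Bartlett property if the diagonal entries and the subdiagonal columns of its triangular factor are independent. Without any assumption of density, moments or invariance, we find all the distributions for which the sums of one, two and three independent copies have this property. The subdiagonal entries must be Gaussian, except in the columns indexed by the minimal elements of an associated poset, where one skew family also occurs. On a given cone, the condition on three copies can be dropped if and only if the poset of the cone has no chain of three elements. A characterization of the Wishart distributions with diagonal scale follows.
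\end{abstract}

\noindent{\small {\it Keywords:} Bartlett decomposition, homogeneous cone, Vinberg algebra, Wishart distribution, inverse Gaussian distribution.}

\section{Introduction}

A Wishart matrix with diagonal scale parameter has a Cholesky factor with independent entries (Bartlett \cite{Ba}). A sum of independent copies is again Wishart, so it has the same property. Both facts remain true for the Wishart distributions on homogeneous cones \cite{AW,GI}. The first fact is easy to imitate, since any independent variables can be placed in a triangular matrix, and generalized Wishart distributions are built in this way in applications \cite{OA}. In this paper we ask which of these distributions keep their independence structure when independent copies are added, and we find all of them.

The sums of two and of three copies already decide the question. The subdiagonal entries are centred Gaussian and the diagonal entries are arbitrary, with two exceptions which can occur only in the columns indexed by the minimal elements of a poset. A constant diagonal entry allows a nonzero mean. More surprisingly, a diagonal entry whose square is gamma with shape $p$ allows a chi variable with $2p+1$ degrees of freedom to be added below it. We do not have to prescribe the cone. We start from block matrices whose Cholesky factors have scalar diagonal blocks, and the Vinberg algebra and its poset appear in the conclusion.

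Here is the background of the question. Lukacs \cite{L55} characterized the gamma distribution by the independence of a sum and a quotient. Olkin and Rubin \cite{OR} and Casalis and Letac \cite{CL} obtained versions for matrices and for symmetric cones when the quotient has an invariant distribution. In \cite{BW,HLZ,Bo,Ko} invariance is replaced by regularity of densities. Boutouria, Hassairi and Massam \cite{BHM} treat homogeneous cones under three hypotheses: independence of the triangular entries of each summand, independence of the sum and the quotient, and invariance of certain partial quotients. Our question comes from the first of these. We keep a weak form of it, require it also of the sums, and discard the other two. Our summands are identically distributed, which those of \cite{BHM} need not be. A different line of work, represented by Geiger and Heckerman \cite{GH}, uses independences within one matrix for several orderings of the variables. We use one ordering only. That a probabilistic hypothesis can force the underlying algebra was shown by Letac and Weso\l owski \cite{LW}, for Jordan algebras and quadratic regression.

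For real $2\times2$ matrices with a constant first entry, our result is the theorem of Geary \cite{Ge} on the independence of the sample mean and variance. Our first step, which turns independence into a differential equation, follows the proof of that theorem by Lukacs \cite{L42}. The skew family is a combination of gamma, inverse Gaussian and Gaussian distributions of the kind studied by Barndorff-Nielsen and Bl\ae sild \cite{BB83,BB88}, and its stability reflects Tweedie's independence theorem \cite{Tw}. We know of no earlier classification of the present kind, even for general real $2\times2$ matrices.

In \S 2 we recall the matrix form of homogeneous cones, define the distributions, and compute their sums one column at a time. In \S 3 we state and prove the characterization.

\section{The Bartlett property on homogeneous cones}

Let $I=\{1,\dots,r\}$ and fix positive integers $\nu_1,\dots,\nu_r$. Square matrices of order $\sum\nu_i$ are cut into blocks, the block $(i,j)$ lying in the space $M_{ij}$ of real $\nu_i\times\nu_j$ matrices. We write $x^*$ for the transpose, $\ip xy=\tr xy^*$ and $|x|^2=\ip xx$. The operator $v\mapsto\ip yv x$ is denoted $x\otimes y$. When $gg^*$ is a scalar matrix we write $gg^*=\|g\|^2\Id$, so that $|xg|=|x|\,\|g\|$.

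Let $\mathcal T$ be the group of block lower triangular matrices $T=(t_{ij})$ whose diagonal blocks are $t_{kk}\Id$ with $t_{kk}>0$. For $X=TT^*$ we put
$$a_k=X_{[k]\cdot}=t_{kk}^2,\qquad y_k=(t_{ik})_{i>k}\in F_k=\bigoplus_{i>k}M_{ik},$$
and we call $a_k$ the $k$th pivot of $X$.

A \emph{Vinberg system} is a family of subspaces $E_{ij}\subset M_{ij}$, $j<i$, such that
\begin{enumerate}
\item[(V1)] $xg\in E_{ij}$ for $j<k<i$, $x\in E_{ik}$, $g\in E_{kj}$;
\item[(V2)] $sg^*\in E_{ik}$ for $j<k<i$, $s\in E_{ij}$, $g\in E_{kj}$;
\item[(V3)] $gg^*$ is scalar for $j<k$, $g\in E_{kj}$.
\end{enumerate}
The set $\mathcal P_E=\{TT^*:\ T\in\mathcal T,\ t_{ij}\in E_{ij}\text{ for }j<i\}$ is then a homogeneous convex cone. By a theorem of Ishi, every homogeneous cone is linearly isomorphic to some $\mathcal P_E$ (see \cite[\S3.2]{GI} and \cite[\S3.1]{GIK}). This is the matrix form of the Vinberg algebras of \cite{AW,BHM}. The poset of the cone is given by $j\prec k$ if $E_{kj}\ne\{0\}$.

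The Wishart distributions on $\mathcal P_E$ with diagonal scale are described by their Bartlett decomposition \cite{AW,GI}. All the $t_{kj}$ are independent, $a_k$ is gamma with scale $2\sigma_k$ and any shape, and for $j<k$ the density of $t_{kj}$ on $E_{kj}$ is proportional to $\exp(-\|g\|^2/2\sigma_k)$.

\begin{definition}
A random matrix $X$ has the \emph{Bartlett property} if $X=TT^*$ with $T\in\mathcal T$ almost surely, and $a_1,\dots,a_r,y_1,\dots,y_{r-1}$ are independent.
\end{definition}

The entries within a column $y_k$ are allowed to be dependent. We next describe the columns which will occur.

\begin{definition}
Let $\Sigma$ be a positive semidefinite operator on a Euclidean space $F$, and let $a>0$ and $y\in F$ be independent. The pair $(a,y)$, with parameter $\Sigma$, is called
\begin{itemize}
\item \emph{normal} if $y\sim\N(0,\Sigma)$, the distribution of $a$ being arbitrary;
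\item \emph{shifted} if $a$ is constant and $y\sim\N(\mu,\Sigma)$ for some $\mu\in F$;
\item \emph{skew} if $a$ is gamma with shape $p>0$ and any scale, and $y=\chi\beta+\eta$. Here $\beta\in F$ satisfies $\beta\otimes\beta\le\Sigma$, the variable $\chi$ is the positive square root of a $\chi^2_{2p+1}$ variable, and $\eta\sim\N(0,\Sigma-\beta\otimes\beta)$ is independent of $\chi$.
\end{itemize}
\end{definition}

\begin{definition}
A family $\Sigma=(\Sigma_{ij})_{j<i}$ of positive semidefinite operators on the $M_{ij}$, with ranges $E_{ij}$, is \emph{admissible} if (V3) holds and
\begin{equation}\label{adm}
\Sigma_{ij}(xg)=(\Sigma_{ik}x)g\qquad\text{for } j<k<i,\ x\in M_{ik},\ g\in E_{kj}.
\end{equation}
\end{definition}

\begin{prop}
The ranges of an admissible family form a Vinberg system.
\end{prop}

\begin{proof}
Condition (V1) follows from (\ref{adm}). The adjoint of $x\mapsto xg$ is $s\mapsto sg^*$, so (\ref{adm}) also gives $(\Sigma_{ij}s)g^*=\Sigma_{ik}(sg^*)$, whence (V2).
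\end{proof}

For an admissible $\Sigma$, let $\wp$ be the set of minimal elements of the corresponding poset, and let $\Sigma_k=\bigoplus_{i>k}\Sigma_{ik}$. We say that $X$ is \emph{of class} $\mathcal B(\Sigma)$ if it has the Bartlett property and each pair $(a_k,y_k)$, with parameter $\Sigma_k$, is
\begin{center}
normal if $k\notin\wp$,\qquad normal, shifted or skew if $k\in\wp$.
\end{center}
If no pivot is constant, such an $X$ takes its values in $\mathcal P_E$. Indeed, $\beta\otimes\beta\le\Sigma_k$ places $\beta$ in the range of $\Sigma_k$.

\begin{example}\label{exW}
Given a Vinberg system, let $\Sigma_{kj}$ be $\nu_k\sigma_k$ times the orthogonal projection on $E_{kj}$. This family is admissible by (V1) and (V2). The class $\mathcal B(\Sigma)$ contains the Wishart distributions described above.
\end{example}

\begin{example}\label{exR}
For ordinary symmetric matrices all the $\nu_i$ equal $1$ and the $\Sigma_{ij}$ are numbers. Condition (\ref{adm}) says that $\Sigma_{ij}=\Sigma_{ik}$ whenever $j\prec k<i$. In particular the elements above any given $j$ form a chain, so the poset is a rooted forest. These are the posets for which the Vinberg product $TT^*$ is the usual one (compare \cite[Proposition 2.1]{BHM}).
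\end{example}

\begin{example}
Let $a$, $a'$, $c$ be independent and positive, with $a$ and $a'$ gamma of shapes $p$ and $p+\frac12$. Then
$$X=\begin{pmatrix}a&\sqrt{aa'}\\ \sqrt{aa'}&a'+c\end{pmatrix}$$
has a skew first column with $\eta=0$, and its off-diagonal entry is positive. Taking $\eta$ nondegenerate and $c$ gamma gives skew examples with a positive analytic density on the whole cone.
\end{example}

We now compute sums. Let $F$ be the space of $q\times\nu$ matrices and put
$$C(a,y)=\begin{pmatrix}a\Id&\sqrt a\,y^*\\ \sqrt a\,y&yy^*\end{pmatrix},\qquad a>0,\ y\in F .$$
Then $C(a,y)+C(a',y')=C(a+a',\hat y)+\diag(0,zz^*)$, where
\begin{equation}\label{rot}
\hat y=\frac{\sqrt a\,y+\sqrt{a'}\,y'}{\sqrt{a+a'}},\qquad z=\frac{\sqrt{a'}\,y-\sqrt a\,y'}{\sqrt{a+a'}} .
\end{equation}

We need the Laplace transform of a skew pair. Let $a$ have shape $p$ and scale $1/u_0$, and put $x=\sqrt a\,\chi$. The density of $(a,x)$ is proportional to $x^{2p}a^{-3/2}\exp(-x^2/2a-u_0a)$. We integrate first in $a$, using
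$$\int_0^\infty a^{-3/2}e^{-k^2/2a-\lambda a}\,da=\sqrt{2\pi}\,k^{-1}e^{-k\sqrt{2\lambda}},$$
and obtain
\begin{equation}\label{LT1}
\E\, e^{ua+v\sqrt a\chi+t\chi^2}=\frac{u_0^p}{\sqrt{1-2t}}\Big(\sqrt{(1-2t)(u_0-u)}-\frac v{\sqrt2}\Big)^{-2p}
\end{equation}
when $u<u_0$, $t<\frac12$ and the bracket is positive. With $\Sigma^0=\Sigma-\beta\otimes\beta$, it follows that
\begin{equation}\label{LT2}
\E\, e^{ua+\ip v{\sqrt a\,y}}=u_0^p\Big(\sqrt{u_0-u-\tfrac12\ip{\Sigma^0v}v}-\frac{\ip\beta v}{\sqrt2}\Big)^{-2p}.
\end{equation}

\begin{lemma}\label{two}
Let $(a,y)$ and $(a',y')$ be independent pairs with parameter $\Sigma$. Suppose that they are both normal, or both shifted with means $\sqrt a\,b$ and $\sqrt{a'}\,b$, or both skew with the same $\beta$ and the same scale. Then $a+a'$, $\hat y$ and $zz^*$ are independent. The pair $(a+a',\hat y)$ is of the same kind, with the same $\Sigma$, $b$, $\beta$ and scale, and $zz^*$ is distributed as if $z\sim\N(0,\Sigma)$.
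\end{lemma}

\begin{proof}
Given $(a,a')$, the map (\ref{rot}) is orthogonal. This settles the first two cases.

In the third case, apply (\ref{rot}) separately to $(\chi,\chi')$ and $(\eta,\eta')$, obtaining $(\hat\chi,z_0)$ and $(\hat\eta,z_1)$. Then $\hat\eta$ and $z_1$ are independent $\N(0,\Sigma^0)$ variables, independent of $(a,a',\chi,\chi')$. The product of the transforms (\ref{LT1}) for the shapes $p$ and $p'$ is $(1-2t)^{-1/2}$ times the transform for $p+p'$. Since $\chi^2+\chi'^2=\hat\chi^2+z_0^2$, the variables $a+a'$, $\hat\chi$, $z_0^2$ are therefore independent, with $\hat\chi^2\sim\chi^2_{2p+2p'+1}$ and $z_0^2\sim\chi^2_1$. Finally, multiply $z=z_0\beta+z_1$ by an independent fair sign. This leaves $zz^*$ unchanged and produces an $\N(0,\Sigma)$ variable independent of $(a+a',\hat y)$.
\end{proof}

The remainders $zz^*$ are added to the later columns. The following setting takes them into account, and will be used in both directions of the characterization.

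\medskip\noindent{\bf The one column setting.}
Let $Y=C(a,y)+\diag(0,Y')$, where $a$, $y$, $Y'$ are independent and $Y'$ is positive semidefinite. Let $\binom gs$ be a centred Gaussian matrix, where $g$ has $\nu$ rows, $s$ has $q$ rows, and $gg^*$ is almost surely scalar. Put $W=\binom gs\binom gs^*$. With independent copies of $Y$ and $W$, write
\begin{equation}\label{Un}
Y_1+\dots+Y_n+W_1+\dots+W_{n-1}=C(\hat a_n,\hat y_n)+\diag(0,U_n).
\end{equation}
Let $L$ be the support of $g$, which is a linear space with Euclidean norm $\|\cdot\|$. Let $\Gamma$ be the covariance operator of $s$. We say that $W$ is \emph{matched} to $\Sigma$ if $g$ and $s$ are independent and
\begin{equation}\label{match}
\Gamma(ve)=(\Sigma v)e\qquad\text{for all }v\in F,\ e\in L .
\end{equation}
This is automatic when $L=\{0\}$.

\begin{lemma}\label{step}
Let $(a,y)$ have parameter $\Sigma$. Suppose that it is normal and $W$ is matched to $\Sigma$, or that it is shifted or skew and $L=\{0\}$. Then for every $n$ the variables $\hat a_n$, $\hat y_n$, $U_n$ are independent, $(\hat a_n,\hat y_n)$ is of the same kind as $(a,y)$ with the same $\Sigma$, and
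$$U_n\overset{d}{=}\sum_{i\le n}Y_i'+\sum_{i<n}(s_is_i^*+z_iz_i^*),$$
where $z_i\sim\N(0,\Sigma)$ and all the variables on the right are independent.
\end{lemma}

\begin{proof}
If $L=\{0\}$, then $W=\diag(0,ss^*)$ and we apply Lemma \ref{two} $n-1$ times.

Otherwise $g\neq0$ almost surely. Given $g$, the map $J:v\mapsto vg/\|g\|$ is an isometry and $\Gamma J=J\Sigma$. Hence $y_W=J^*s$ is $\N(0,\Sigma)$ and is independent of $s'=s-Jy_W$. Moreover $s'g^*=0$, so that
$$ss^*=y_Wy_W^*+s's'^*,\qquad W=C(\|g\|^2,y_W)+\diag(0,s's'^*).$$
By the first identity, the conditional Laplace transform of $s's'^*$ does not depend on $g$. Thus $\|g\|^2$, $y_W$, $s's'^*$ are independent, and $s's'^*+zz^*\overset d=ss^*$ for an independent $z\sim\N(0,\Sigma)$. The sum (\ref{Un}) now contains $2n-1$ normal pairs. Adding them by Lemma \ref{two} produces $2n-2$ remainders $zz^*$, and we combine $n-1$ of these with the terms $s_i's_i'^*$.
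\end{proof}

\section{Main characterization result}

Let $X_1=X,X_2,\dots$ be independent and identically distributed, and let $S_n=X_1+\dots+X_n$.

\begin{theorem}\label{T1}
Let $\Sigma$ be admissible. If $X$ is of class $\mathcal B(\Sigma)$, then so is every $S_n$.
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{T2}
If $S_1$, $S_2$ and $S_3$ have the Bartlett property, then $X$ is of class $\mathcal B(\Sigma)$ for some admissible $\Sigma$.
\end{theorem}

The poset decides whether the third copy is needed.

\begin{theorem}\label{T3}
For a homogeneous cone $\mathcal P_E$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every $X$ valued in $\mathcal P_E$ such that $S_1$ and $S_2$ have the Bartlett property is of class $\mathcal B(\Sigma)$ for some admissible $\Sigma$.
\item[(ii)] The poset of $E$ contains no chain $j\prec k\prec i$.
\end{enumerate}
\end{theorem}

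The Wishart distributions are then singled out by a centring condition and $r$ scalar independences.

\begin{corollary}\label{C}
Let $X=TT^*$ with $T\in\mathcal T$, and suppose that no pivot of $X$ is constant. Then $X$ is Wishart with diagonal scale on some cone $\mathcal P_E$ if and only if
\begin{enumerate}
\item[(i)] $S_1$, $S_2$ and $S_3$ have the Bartlett property,
\item[(ii)] the $y_k$ have mean zero,
\item[(iii)] for each $k$, $X_{[k]\cdot}/(S_2)_{[k]\cdot}$ is independent of $(S_2)_{[k]\cdot}$.
\end{enumerate}
\end{corollary}

Some comments come before the proofs. When all the $\nu_i$ equal $1$, Theorem \ref{T2} applies to an arbitrary random positive definite matrix, and it forces the forest structure of Example \ref{exR}.

The theorems also answer the question when \emph{all} the entries $t_{ij}$ are required to be independent, as in \cite{BHM}. In the class $\mathcal B(\Sigma)$ this holds exactly when the vector $\beta$ of each skew column lies in a single block, because $\chi$ has a nonzero cumulant of order at least three. By Lemma \ref{two}, this condition passes to the sums.

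On the other hand, the independence of $a_k$ and $y_k$ cannot be omitted. Let $a$ be inverse Gaussian, let $c>0$ be independent of $a$, and take $X=\left(\begin{smallmatrix}a&1\\1&c+1/a\end{smallmatrix}\right)$. By \cite{Tw}, the two columns of the Cholesky factor of $S_n$ are independent for all $n$, although $t_{21}=n/t_{11}$. We do not classify the solutions of this weaker problem.

The proof of Theorem \ref{T2} rests on the following converse of Lemma \ref{step}.

\begin{prop}\label{key}
In the one column setting, suppose that $\hat a_n$, $\hat y_n$ and $\tr U_n$ are independent for $n=2$ and for $n=3$. Then the hypothesis of Lemma \ref{step} holds for some $\Sigma$. If $L=\{0\}$, the assumption for $n=2$ is enough.
\end{prop}

\begin{proof}
The assumption also holds for $n=1$. Put $x_n=\sqrt{\hat a_n}\,\hat y_n$ and $\xi_n=|\hat y_n|^2+\tr U_n$. These are the lower left block and the trace of the lower right block of (\ref{Un}). Define
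\begin{align*}
f_n(u,v,t)&=\log\E\exp(u\hat a_n+\ip v{x_n}+t\xi_n),\\
\omega(u,v,t)&=\log\E\exp(u\|g\|^2+\ip v{sg^*}+t|s|^2).
\end{align*}
Since $|x_n|^2\le\hat a_n\xi_n$ and $|sg^*|\le\|g\|\,|s|$, these functions are finite and analytic on the open convex cone
$$O=\{\theta=(u,v,t)\in\R\times F\times\R:\ t<0,\ u<|v|^2/4t\}.$$
With $\psi=f_1+\omega$ we have $f_n=n\psi-\omega$ and $\psi_u>0$. Here and below, subscripts $u,t$ on $\psi$, $\omega$ and similar functions denote derivatives, while $\nabla$ and $\Delta$ act on $v$. We write $\E_\theta$ for expectation under the exponentially tilted distributions.

\medskip\noindent\emph{Step 1: the differential equation.}
As $\hat a_n$ and $\xi_n$ are independent, $f_n(u,0,t)$ is a function of $u$ plus a function of $t$. The same is then true of $\psi=f_2-f_1$ and of $\omega=f_2-2f_1$. Hence $|g|^2$ and $|s|^2$ are independent. Their covariance is twice the sum of the squared covariances between the entries of $g$ and those of $s$, so $g$ and $s$ are independent. This used only $n\le2$.

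Put $\Gamma^t=\Gamma(1-2t\Gamma)^{-1}$ and $d=\dim L$. Let the density of $g$ on $L$ be proportional to $e^{-P(g)}$. Let $\Lambda(v,t)$ be the self-adjoint operator on $L$ with quadratic form
$$e\mapsto P(e)-\tfrac12\ip{\Gamma^t(ve)}{ve}.$$
Since $\ip v{sg^*}=\ip{vg}s$, integration in $s$ and then in $g$ gives
\begin{equation}\label{om}
\omega=-\tfrac12\log\det(\Lambda(v,t)-u)+\omega^0(t).
\end{equation}
Under the tilt $\theta\in O$,
\begin{equation}\label{tilt}
g\sim\N\big(0,\tfrac12(\Lambda-u)^{-1}\big),\qquad s\mid g\sim\N\big(\Gamma^t(vg),\Gamma^t\big).
\end{equation}

Set $D=\partial_u\partial_t-\Delta$ and $Q(f,h)=\frac12(f_uh_t+f_th_u)-\ip{\nabla f}{\nabla h}$. We have $\hat a_n\xi_n-|x_n|^2=\hat a_n\tr U_n$. Therefore $De^{f_n}=\alpha_n(t)\,\partial_ue^{f_n}$, where $\alpha_n(t)=\frac d{dt}\log\E\,e^{t\tr U_n}$. In other words,
\begin{equation}\label{E}
Df_n+Q(f_n,f_n)=\alpha_n(t)\,\partial_uf_n,\qquad n=1,2,3 .
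\end{equation}
If $d=0$, this reads $D\psi+nQ(\psi,\psi)=(\alpha_n+\omega_t)\psi_u$. The equation for $n=3$, with $\alpha_3=2\alpha_2-\alpha_1$, then follows from the first two. We make no other use of $n=3$, which accounts for the last assertion of the proposition.

Write $\alpha_n=\gamma_0+\gamma_1n+\gamma_2n^2$, the $\gamma_i$ being functions of $t$. Substitute $f_n=n\psi-\omega$ in (\ref{E}) and use $n^3=6n^2-11n+6$ for $n=1,2,3$. Comparing coefficients gives
\begin{align}
Q(\psi,\psi)&=(\gamma_1+6\gamma_2)\psi_u-\gamma_2\omega_u,\label{e2}\\
D\psi-2Q(\psi,\omega)&=(\gamma_0-11\gamma_2)\psi_u-\gamma_1\omega_u,\label{e1}\\
Q(\omega,\omega)-D\omega&=6\gamma_2\psi_u-\gamma_0\omega_u.\label{e0}
\end{align}

\medskip\noindent\emph{Step 2: $\gamma_2=0$.}
If $d=0$ this is clear from (\ref{e0}). Let $d>0$ and suppose that $\gamma_2\not\equiv0$. Choose a ball of values $(v,t)$ on which $\gamma_2\ne0$ and the distinct eigenvalues $\lambda_j$ of $\Lambda$ have constant multiplicities $d_j$. The $\lambda_j$ are analytic there. Put
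$$w_j=\lambda_j-u,\qquad\varepsilon_j=Q(w_j,w_j)=-\partial_t\lambda_j-|\nabla\lambda_j|^2 .$$
Then $w_j>0$ in $O$, and $\varepsilon_j$ does not depend on $u$.

By (\ref{om}), the left side of (\ref{e0}) is rational in $u$ and vanishes at infinity. Its poles are among the $\lambda_j$ and have order at most two, the coefficient of $w_j^{-2}$ being $\frac14d_j(d_j-2)\varepsilon_j$. Integrating (\ref{e0}) in $u$, we find
$$\psi=h_0+\sum_j\Big(\frac{h_j}{w_j}-\frac{p_j}2\log w_j\Big),\qquad h_j=\frac{d_j(d_j-2)}{24\gamma_2}\,\varepsilon_j,$$
with $h_0$, $h_j$, $p_j$ analytic in $(v,t)$.

By (\ref{e2}), $Q(\psi,\psi)$ is rational in $u$ with poles of order at most two. The functions $\log w_j$ are algebraically independent over the rational functions of $u$. The part of $Q(\psi,\psi)$ quadratic in them is $-\frac14|\sum_j\nabla p_j\log w_j|^2$, so $\nabla p_j=0$. The linear part is then $-\frac12\psi_u\sum_j\partial_tp_j\log w_j$, so the $p_j$ are constants. The coefficient of $w_j^{-4}$ is $h_j^2\varepsilon_j$. It must vanish, and since $h_j$ is a multiple of $\varepsilon_j$ we get $h_j=0$.

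Now $0<\partial_uf_1=\sum_j(p_j-d_j)/2w_j$, so $p_j>d_j$ for some $j$. Fix this $j$, put $w=w_j$, and write
$$f_n=-k_n\log w+R_n,\qquad k_n=\tfrac12(np_j-d_j)>0 .$$
The function $R_n$ is affine in $n$, and its derivatives are rational in $u$ with no pole at $\lambda_j$. Up to terms regular at $u=\lambda_j$, equation (\ref{E}) is
$$\frac{k_n(k_n+1)\varepsilon_j}{w^2}-\frac{k_n}w\big(Dw+2Q(w,R_n)\big)=\frac{k_n\alpha_n}w .$$
Thus $\alpha_n=-Dw-2Q(w,R_n)$, evaluated at $u=\lambda_j$. This is affine in $n$, which contradicts $\gamma_2\neq0$.

\medskip\noindent\emph{Step 3: the level surfaces are paraboloids.}
Let $\Psi=\psi-\int\gamma_1\,dt$. Equations (\ref{e2}) and (\ref{e1}) become
\begin{equation}\label{HJ}
\Psi_u\Psi_t=|\nabla\Psi|^2,\qquad D\Psi-2Q(\Psi,\omega)=\gamma_0\psi_u .
\end{equation}
Each level surface of $\Psi$ is a graph $u=-A(v,t)$. The gradient and Hessian of $A$ in $v$ are the values on that surface of
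\begin{equation}\label{bH}
b=\frac{\nabla\psi}{\psi_u},\qquad H=\frac{\nabla^2\psi-b\otimes\nabla\psi_u-\nabla\psi_u\otimes b+\psi_{uu}\,b\otimes b}{\psi_u}.
\end{equation}
Let $K=K(\theta)$ be the covariance operator of $s-b(\theta)g$ under the tilt $\theta$. The first equation of (\ref{HJ}), differentiated in $u$, gives $D\Psi=-\psi_u\tr H$. It also gives
$$2Q(\Psi,\omega)=\psi_u\big(\omega_t-2\ip b{\nabla\omega}+|b|^2\omega_u\big)=\psi_u\,\E_\theta|s-bg|^2=\psi_u\tr K .$$
The second equation of (\ref{HJ}) is therefore
\begin{equation}\label{trace}
\tr H+\tr K=-\gamma_0(t).
\end{equation}

The first equation of (\ref{HJ}) says that $A_t=|\nabla A|^2$, and that the vector field $Z=\partial_t-2\ip b\nabla+|b|^2\partial_u$ is tangent to the level surfaces. Differentiating $A_t=|\nabla A|^2$ once and twice in $v$, we get
\begin{equation}\label{Z}
Zb=0,\qquad ZH=2H^2 .
\end{equation}
So the integral curve of $-Z$ from $\theta$ is the line $\theta-\tau(|b|^2,-2b,1)$, and along it $H$ becomes $H(1+2\tau H)^{-1}$. Moving along this line multiplies the tilt of $(g,s)$ by $e^{-\tau|s-bg|^2}$, so $K$ becomes $K(1+2\tau K)^{-1}$. By (\ref{trace}), for small $\tau$,
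$$\tr H(1+2\tau H)^{-1}+\tr K(1+2\tau K)^{-1}=-\gamma_0(t-\tau).$$
Hence all the sums $\tr H^i+\tr K^i$, and so the spectrum of $H\oplus K$, depend on $t$ only. For fixed $t$, the ordered eigenvalues of $H$ and of $K$ are continuous on a connected set and take finitely many values. Consequently
\begin{equation}\label{spec}
\text{the spectra of $H$ and of $K$ do not depend on $(u,v)$.}
\end{equation}
In particular $\Delta A$ and $|\nabla^2A|^2$ are constant in $v$, and Bochner's identity gives
$$0=\tfrac12\Delta|\nabla^2A|^2=|\nabla^3A|^2+\ip{\nabla^2A}{\nabla^2\Delta A}=|\nabla^3A|^2 .$$
So $A$ is locally quadratic in $v$. Writing $b_0$ and $H_0$ for the values of $b$ and $H$ at $(u,0,t)$, we have for small $v$
\begin{equation}\label{par}
\psi\big(u-\ip{b_0}v-\tfrac12\ip{H_0v}v,\;v,\;t\big)=\psi(u,0,t).
\end{equation}

Under a tilt $(u,0,t)$ the variables $a,y,g,s$ remain independent. The distributions of $a$ and $g$ depend only on $u$, and those of $y$ and $s$ only on $t$. With the corresponding notation $\E_u$ and $\E_t$, put
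$$m(u)=\E_u\|g\|^2,\quad M(u)=\E_ua+m(u),\quad\rho(u)=\frac{\E_u\sqrt a}{M(u)},\quad\mu(t)=\E_ty .$$
Then $\psi_u(u,0,t)=M(u)$ and $b_0=\rho(u)\mu(t)$.

\medskip\noindent\emph{Step 4: the case where $\mu(t)=0$ for some $t$.}
Fix such a $t$. We claim that, for a positive semidefinite operator $\Sigma^t$ not depending on $u$,
\begin{equation}\label{gauss}
f_1(u,v,t)=f_1\big(u+\tfrac12\ip{\Sigma^tv}v,0,t\big)\qquad\text{near }v=0 .
\end{equation}
If $d=0$, this is (\ref{par}), because $b_0=0$ and $H_0=\E_t(y\otimes y)$.

Let $d>0$. By (\ref{tilt}),
\begin{equation}\label{trK}
\tr K=\tr\Gamma^t+\E_\theta|\Gamma^t(vg)-bg|^2 .
\end{equation}
The last term vanishes at $v=0$, hence for all $(u,v)$ by (\ref{spec}). Thus $\Gamma^t(ve)=be$ for all $e\in L$. Taking one $e$ with $\|e\|=1$ gives $b=\Gamma^t(ve)e^*$. So $b=\Sigma^tv$ for a positive semidefinite $\Sigma^t$, and
\begin{equation}\label{matcht}
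\Gamma^t(ve)=(\Sigma^tv)e\qquad(v\in F,\ e\in L).
\end{equation}
Now $\psi$ depends on $(u,v)$ only through $u+\frac12\ip{\Sigma^tv}v$ near $v=0$, because $b=\Sigma^tv$. So does $\omega$, by (\ref{om}) and (\ref{matcht}). This proves (\ref{gauss}).

By uniqueness of Laplace transforms, (\ref{gauss}) says that the tilted distribution of $y$ is $\N(0,\Sigma^t)$. In particular $y$ is symmetric, so $\mu\equiv0$ and the argument applies to every $t$. Letting $t\uparrow0$, we find that $y\sim\N(0,\Sigma)$ with $\Sigma=\lim\Sigma^t$, and (\ref{matcht}) becomes (\ref{match}).

\medskip\noindent\emph{Step 5: the case where $\mu$ never vanishes.}
Fix $t$. By (\ref{HJ}), $\Psi_t(u,0,t)=\rho^2M|\mu|^2$, and this does not depend on $u$ by Step 1. By (\ref{spec}), neither does $\tr K(u,0,t)=\tr\Gamma^t+\rho^2m|\mu|^2$. Hence
\begin{equation}\label{const}
\rho^2M\text{ and }m/M\text{ are constant.}
\end{equation}

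We next show that $H_0$ does not depend on $u$. At $v=0$, the last three terms in the numerator of $H$ in (\ref{bH}) add up to $-(\rho^2M)'\mu\otimes\mu=0$. So $H_0=(\nabla^2f_2-\nabla^2f_1)/M$. For $n=1,2$, the independence of $\hat a_n$, $\hat y_n$ and $\tr U_n$ gives
$$\nabla^2f_n(u,0,t)=(nM-m)\,\E_t(\hat y_n\otimes\hat y_n)-n^2M^2\rho^2\,\mu\otimes\mu .$$
After division by $M$ this is constant in $u$, by (\ref{const}).

The derivative of $b$ in a direction $e\in F$ is $He+\ip be\,\partial_ub$. Thus $Zb=0$ means $\partial_tb=2Hb+|b|^2\partial_ub$, which at $v=0$ is
$$\mu'-2H_0\mu=\rho\rho'\,|\mu|^2\mu .$$
Therefore $\rho\rho'$ is constant, and $1/M$ is affine in $u$ by (\ref{const}). The function $M$ is positive and nondecreasing on $(-\infty,0)$, and integrable near $0$. So either $M$ is constant, or $M=p/(u_0-u)$ with $p,u_0>0$.

If $M$ is constant, then $a$ and $\|g\|^2$ are constant, so $d=0$. Moreover $b_0$ is constant in $u$, and (\ref{par}) shows that the tilted distribution of $y$ is Gaussian. Letting $t\uparrow0$, we see that $(a,y)$ is shifted.

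Suppose from now on that $M=p/(u_0-u)$. At the point $(u_0-\sigma^2,0,t)$, with $\sigma>0$, we have $\psi=-2p\log\sigma+\text{const}$ and $b_0=\sqrt2\,\sigma\beta$, where $\beta\neq0$ depends only on $t$. Put $\Sigma^0=H_0-\beta\otimes\beta$. By (\ref{par}), the level surface through this point is
$$u_0-u=\sigma^2+\sqrt2\,\sigma\ip\beta v+\tfrac12\ip{H_0v}v .$$
Solving for $\sigma$ gives, near $v=0$,
\begin{equation}\label{psi}
e^{\psi}=\text{const}\cdot\Big(\sqrt{u_0-u-\tfrac12\ip{\Sigma^0v}v}-\frac{\ip\beta v}{\sqrt2}\Big)^{-2p}.
\end{equation}

We claim that $d=0$. Suppose not. Then $m=\frac12\tr(\Lambda(0,t)-u)^{-1}$ is proportional to $M$, so $\Lambda(0,t)=u_0\Id$. Let $e_1,\dots,e_d$ be an orthonormal basis of $L$. On the level surface above we have $b=b_0+H_0v$. By (\ref{tilt}), the last term of (\ref{trK}) is therefore
$$\frac{d|b_0|^2+2d\ip{b_0}{H_0v}-2\sum_j\ip{\Gamma^t(ve_j)}{b_0e_j}}{2(\sigma^2+\ip{b_0}v)}+O(|v|^2).$$
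It is constant by (\ref{spec}). The vanishing of its derivative in the direction $\beta$ gives
$$\sum_j\ip{\Gamma^t(\beta e_j)}{\beta e_j}=d\big(\ip{H_0\beta}\beta-|\beta|^4\big)=d\ip{\Sigma^0\beta}\beta .$$
Fix $v=-\epsilon\beta$ with $\epsilon>0$ small, and let $u_1=u_0-\frac12\ip{\Sigma^0v}v$. The last identity says that $\tr\Lambda(v,t)=d\,u_1$. So the least eigenvalue $\lambda$ of $\Lambda(v,t)$ is at most $u_1$. By (\ref{om}) and (\ref{psi}), on an interval of values of $u$,
$$e^{f_1(u,v,t)}=\text{const}\cdot\det(\Lambda(v,t)-u)^{1/2}\Big(\sqrt{u_1-u}+\frac{\epsilon|\beta|^2}{\sqrt2}\Big)^{-2p}.$$
The right side is analytic for $u<\lambda$ and tends to $0$ as $u\uparrow\lambda$. The left side is $\int_0^\infty e^{ua}\pi(da)$ for a nonzero positive measure $\pi$. By Landau's theorem \cite[Ch.~II, \S5]{Wi}, such a transform is singular at its abscissa of convergence. It therefore converges, and equals the right side, for all $u<\lambda$. This is impossible, since it is positive and increasing in $u$. The claim is proved.

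Thus $f_1-\psi$ depends only on $t$, the variable $a$ is gamma with shape $p$ and scale $1/u_0$, and the pair $(a,y)$, with $y$ tilted, satisfies (\ref{LT2}) on an open set. It remains to check that $\Sigma^0\ge0$. Let $\Sigma^0=\Sigma^+-\Sigma^-$ be the decomposition into positive and negative parts. By (\ref{LT2}), with independent summands,
$$y+\N(0,\Sigma^-)\overset d=\chi\beta+\N(0,\Sigma^+).$$
If $\Sigma^-\neq0$, project on an eigenvector of $\Sigma^0$ with negative eigenvalue. The left side then has support $\R$ and the right side has constant sign, which is absurd.

So for every $t<0$ the tilted $y$ has the form $\chi\beta+\N(0,\Sigma^0)$, with $p$ independent of $t$. As $t\uparrow0$ these distributions converge weakly to that of $y$. By tightness, $\beta$ and $\Sigma^0$ remain bounded. Passing to a subsequence shows that $(a,y)$ is skew.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
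For a positive definite block matrix $X$, let $X^{(k)}$ be the Schur complement of its first $k-1$ block rows and columns. If $X=TT^*$ with $T\in\mathcal T$, then $X^{(k)}=C(a_k,y_k)+\diag(0,X^{(k+1)})$.

Let $z_j=(z_{ij})_{i>j}\sim\N(0,\Sigma_j)$ be independent. Put
\begin{equation}\label{gs}
g=(z_{kj})_{j<k},\qquad s=(z_{ij})_{i>k,\;j<k},\qquad W^{(k)}=\tbinom gs\tbinom gs^*,
\end{equation}
with $W^{(1)}=0$. Note that $W^{(k+1)}=ss^*+z_kz_k^*$. We prove by induction on $k$ that, with independent summands,
\begin{equation}\label{ind}
S_n^{(k)}\overset d=\sum_{i\le n}X_i^{(k)}+\sum_{i<n}W_i^{(k)} .
\end{equation}
This is trivial for $k=1$. Assume it for $k$. By (V3), $gg^*$ is scalar, so the right side of (\ref{ind}) is in the one column setting. Here $L=\bigoplus_{j<k}E_{kj}$, which is $\{0\}$ exactly when $k\in\wp$. As the $\Sigma_j$ are block diagonal and satisfy (\ref{adm}), $W^{(k)}$ is matched to $\Sigma_k$.

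Lemma \ref{step} now gives (\ref{ind}) for $k+1$. It also shows that the $k$th pivot of $S_n$, its $k$th subdiagonal column and $S_n^{(k+1)}$ are independent, and that the first two form a pair of the required kind. For $k=r$, (\ref{ind}) shows that $S_n^{(r)}$ is scalar. The later columns are functions of $S_n^{(k+1)}$, so these successive independences give the Bartlett property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We construct operators $\Sigma_k$ on $F_k$ one after another. Suppose that $\Sigma_1,\dots,\Sigma_{k-1}$ have been found, not yet known to be block diagonal, and that (\ref{ind}) holds with the definitions (\ref{gs}).

The upper left blocks of $X^{(k)}$ and $S_2^{(k)}$ are scalar, so $gg^*$ is scalar by (\ref{ind}). Let $k<r$. We are then in the one column setting, and the Bartlett property of $S_2$ and $S_3$ supplies the hypothesis of Proposition \ref{key}. We obtain $\Sigma_k$ such that $W^{(k)}$ is matched to $\Sigma_k$ and $(a_k,y_k)$ has parameter $\Sigma_k$. This pair is normal, shifted or skew, and it is normal if $L\neq\{0\}$. Lemma \ref{step} gives (\ref{ind}) for $k+1$, and the construction continues.

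It remains to check admissibility. The independence of $g$ and $s$ at stage $k$ shows that $z_{kj}$ is independent of $(z_{ij})_{i>k}$ for all $j<k$. So each $\Sigma_j$ is block diagonal, say $\Sigma_j=\bigoplus_i\Sigma_{ij}$. At stage $k$ we have $L=\bigoplus_jE_{kj}$. Take in $L$ an element with only one nonzero block. Its product with its transpose is scalar, which is (V3), and (\ref{match}) becomes (\ref{adm}). Finally, $L=\{0\}$ means that $k\in\wp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(ii) $\Rightarrow$ (i). We repeat the previous proof, with $E$ now denoting the given system. The range of $\Sigma_j$ is spanned by the differences of points in the support of $y_j$, so $z_{ij}\in E_{ij}$. If $k$ is minimal for $E$, then $L=\{0\}$ and Proposition \ref{key} needs only $n=2$. Otherwise $k$ is maximal, so $y_k=0$, and $se^*=0$ for $e\in L$ by (V2). Hence $\Gamma(ve)=0$ for all $v$. Step 1 shows, from $n\le2$ alone, that $g$ and $s$ are independent. Thus $W^{(k)}$ is matched to $\Sigma_k=0$, and $S_3$ is never used.

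(i) $\Rightarrow$ (ii). We first give a counterexample with real $3\times3$ matrices. Take independent entries with $t_{11},t_{33}>0$ arbitrary and
$$t_{21}\sim\N(0,1),\quad t_{31}=0,\quad t_{22}^2\sim\chi^2_1,\quad t_{32}\text{ symmetric},\quad t_{32}^2\sim\chi^2_{3/2}.$$
Since $t_{21}$ is not constant and $t_{32}$ is not Gaussian, $X$ is in no class $\mathcal B(\Sigma)$.

By Lemma \ref{step}, the first pivot of $S_2$, its first subdiagonal column and $S_2^{(2)}$ are independent. Moreover $S_2^{(2)}$ is distributed as $\diag(0,t_{33}^2+t_{33}'^2)$ plus the Gram matrix of the vectors
$$\zeta_1=(\epsilon t_{22},\,\epsilon't_{22}',\,z),\qquad\zeta_2=(\epsilon t_{32},\,\epsilon't_{32}',\,0).$$
Here the primes refer to $X_2$, and $z\sim\N(0,1)$ and the fair signs $\epsilon,\epsilon'$ are independent of everything else. The vector $\zeta_1$ is standard Gaussian in $\R^3$ and independent of $\zeta_2$, and $|\zeta_2|^2\sim\chi_3^2$. By the rotation invariance of $\zeta_1$, the Gram matrix has the same distribution as if $\zeta_2$ were standard Gaussian. It is thus a standard Wishart matrix with three degrees of freedom, and $S_2$ has the Bartlett property.

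Now let $j\prec k\prec i$ in the poset of $E$. Choose $g\in E_{kj}$ and $x\in E_{ik}$ with $\|g\|=\|x\|=1$. Place $t_{11},t_{22},t_{33}$ in the diagonal positions $j,k,i$, and $t_{21}g$, $t_{32}x$, $t_{31}xg$ in the blocks $(k,j)$, $(i,k)$, $(i,j)$. Let the other diagonal entries be $1$ and the other blocks be $0$. Since $(xg)g^*=x$, sums and Cholesky factors are computed exactly as in the $3\times3$ case. This gives a counterexample in $\mathcal P_E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
Let $X$ be of class $\mathcal B(\Sigma)$. The matrix $S_2^{(k)}-X_1^{(k)}-X_2^{(k)}$ is a function of the first $k-1$ columns of the factors of $X_1$ and $X_2$. It is therefore independent of $(X_1^{(k)},X_2^{(k)})$, and by (\ref{ind}) it has the Laplace transform of $W^{(k)}$. Hence
$$(S_2)_{[k]\cdot}=a_k+a_k'+c_k,$$
with independent terms, where $a'_k$ is the $k$th pivot of $X_2$ and $c_k\overset d=\sum_{j<k}\|z_{kj}\|^2$.

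If $X$ is Wishart with diagonal scale, (i) follows from Example \ref{exW} and Theorem \ref{T1}, and (ii) is clear. Condition (iii) holds because $a_k$ and $a_k'+c_k$ are gamma with the same scale.

Conversely, (i) and Theorem \ref{T2} place $X$ in some $\mathcal B(\Sigma)$, and (ii) makes all the pairs normal. By (iii) and the theorem of Lukacs \cite{L55}, the independent nonconstant positive variables $a_k$ and $a_k'+c_k$ are gamma with a common scale $2\sigma_k$. So $\E\,e^{uc_k}=\prod(1-2\lambda u)^{-1/2}$ is a power of $1-2\sigma_ku$, where $\lambda$ runs over the nonzero eigenvalues of the operators $\Sigma_{kj}/\nu_k$, $j<k$. All these eigenvalues therefore equal $\sigma_k$. Thus $\Sigma$ is the family of Example \ref{exW}, and $T$ has the Bartlett decomposition of a Wishart distribution on $\mathcal P_E$.
\end{proof}

\end{document}
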